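\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathrm{Ent}_\mu}
\newcommand{\Var}{\mathrm{Var}_\mu}
\newcommand{\cP}{c_{\rm P}}
\newcommand{\cLS}{c_{\rm LS}}
\newcommand{\BE}{\mathcal{B}_{\rm Ent}}

\title[Two-sided path estimates of the log-Sobolev constant]{Two-sided path estimates of the log-Sobolev constant on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

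\begin{abstract}
We bound the logarithmic Sobolev constant of a reversible Markov process on a finite connected graph by local random paths, chosen separately for each scale of mass. The bound never exceeds that of Ma, Wang and Wu, and it improves on theirs by an unbounded factor on some trees and planar graphs. On graphs with no $K_h$ minor it is exact up to a factor $O(\log^2 h)$, whatever the rates, and this dependence on $h$ is optimal. If the paths may depend on a set and not only on its mass, the resulting estimate is exact up to a factor $5$ on every finite connected graph.
\end{abstract}

\maketitle

\noindent{\bf MSC 2020:} 60E15; 05C81; 60J27; 05C83.

\medskip
\noindent{\bf Keywords:} log-Sobolev inequality; path method; spectral profile; graph minor.

\section{Introduction}

Throughout, $G=(V,E)$ is a finite connected graph with $|V|\ge2$, and $E$ contains each edge with both orientations. We are given rates $q(x,y)$, positive exactly when $(x,y)\in E$, and the generator
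$$
\LL f(x)=\sum_y q(x,y)\big(f(y)-f(x)\big).
$$
It is assumed reversible for a probability measure $\mu$, so that $Q(x,y):=\mu(x)q(x,y)$ is symmetric. Put $\mu_*=\min_x\mu(x)$, and $D_\e f=f(y)-f(x)$ for $\e=(x,y)$. The Dirichlet form is
$$
\EE(f,f)=\frac12\sum_{\e\in E}Q(\e)(D_\e f)^2 .
$$
The Laplacian is the case where $q(x,y)$ is the reciprocal of the degree of $x$. For $u\ge0$ let $\Ent(u)=\mu(u\log u)-\mu(u)\log\mu(u)$. The Poincar\'e constant $\cP$ and the log-Sobolev constant $\cLS$ are the least numbers for which
$$
\Var(f)\le\cP\,\EE(f,f),\qquad \Ent(f^2)\le2\cLS\,\EE(f,f)
$$
hold for all real $f$. One always has $\cP\le\cLS$, see \cite{DSC1}.

\vskip0.3cm
Path estimates of $\cP$ go back to Jerrum and Sinclair \cite{JS} and Diaconis and Stroock \cite{DS}, and Kahale \cite{Ka} optimized them over length functions. Path estimates of $\cLS$ were given by Roberto \cite{Ro} and by Ma, Wang and Wu \cite{MWW}, whose theorem is recalled in \eqref{old} below. For a recent use of flows together with a decomposition of the state space, see Alev {\it et al.} \cite{AFST}. These results bound $\cLS$ from above. Two-sided descriptions are known in analytic terms: Barthe and Roberto \cite{BR} gave one on the line, and Hermon and Peres \cite{HP} determined $\cLS$ for every finite chain, up to a factor $17$, from the Dirichlet eigenvalues of subsets.

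\vskip0.3cm
Our purpose is to strengthen the theorem of \cite{MWW} until it admits a converse. We introduce a geometric constant $\BB$, which up to a factor $2$ involves only about $\log_2\log(e/\mu_*)$ systems of paths. If $\BE$ denotes the bound of \cite{MWW}, then $\cLS\le\BB\le\BE$ on every graph, while
$$
\cLS\le\BB\le C(\log h)^2\cLS\qquad\text{if $G$ has no $K_h$ minor.}
$$
Here and below $C$ and $c$ are positive universal constants, which may change from line to line. In particular $\BB$ has the order of $\cLS$ for all reversible rates on all planar graphs. This is false for $\BE$, even on trees. The upper bound comes from a new inequality between entropy and variances of truncations. That inequality also lowers the factor $17$ of \cite{HP} to $5$, and to $1+o(1)$ when $\cP=o(\cLS)$.

\vskip0.3cm
Section 2 contains the upper bound and Section 3 the converse inequalities. The examples of Section 4 measure the gain over \cite{MWW} and show that the factor $(\log h)^2$ cannot be reduced.

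\section{Logarithmic Sobolev inequality}

\subsection{Length functions, local random paths}

A {\it length function} is a map $w:E\to(0,\infty)$ with $w(x,y)=w(y,x)$. It gives a path $\gamma$ the length $|\gamma|_w=\sum_{\e\in\gamma}w(\e)$, and $\rho_w$ denotes the shortest-path distance. For $w\equiv1$ this is the graph distance $\rho_1$.

A {\it path system} $\gamma$ assigns to each $x\in V$ a random self-avoiding oriented path $\gamma_x$, possibly empty, which starts at $x$. We write $Y_x$ for its last vertex and set
$$
L_{w,\e}(x)=\ee\big[1_{\{\e\in\gamma_x\}}|\gamma_x|_w\big].
$$
The system is {\it global} if every $Y_x$ has law $\mu$. In this language, Theorem 2.1 of \cite{MWW} reads
\begin{equation}\label{old}
\cLS\le\BE:=\inf_{\gamma\ {\rm global},\,w}\ \max_{\e\in E}
\frac{\Ent(L_{w,\e})+\mu(L_{w,\e})\log(e^2+1)}{Q(\e)w(\e)} .
\end{equation}

At the scale $r\in[\mu_*,1]$ we shall only ask the paths to escape from sets of mass at most $r$. Let
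$$
a_\gamma(r)=\max\Big\{\frac{\mu(S^c)}{\pp(Y_x\notin S)}:\ x\in S\subsetneq V,\ \mu(S)\le r\Big\},
$$
which equals $1$ for a global system. Define
\begin{equation}\label{Gamma}
\Gamma(r)=\inf_{\gamma,\,w}\ a_\gamma(r)\,\max_{\e\in E}\ \max_{\mu(S)\le r}\frac{\mu(L_{w,\e}1_S)}{Q(\e)w(\e)},
\end{equation}
where the infimum runs over all length functions and all path systems with $a_\gamma(r)<\infty$. Our geometric constant is
$$
\BB=\sup_{\mu_*\le r\le1}\Gamma(r)\log\frac er .
$$

\subsection{Logarithmic Sobolev inequality}

\begin{thm}\label{main}
For every $\eps\in(0,1]$,
\begin{equation}\label{main1}
\cLS\le\sup_{\mu_*\le r\le1}\Big(\frac1\eps+\frac{1+\eps}2\log\frac1r\Big)\Gamma(r).
\end{equation}
Moreover,
\begin{equation}\label{main2}
\cLS\le\BB\le\inf_{\gamma\ {\rm global},\,w}\ \max_{\e\in E}
\frac{\Ent(L_{w,\e})+\mu(L_{w,\e})\log(e+1)}{Q(\e)w(\e)}\le\BE .
\end{equation}
\end{thm}

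Few scales are needed in practice. Since $\Gamma$ is nondecreasing, the numbers $r_j=e^{1-2^j}$, $j\ge0$, satisfy
$$
\max_{j:\,r_j\ge\mu_*}2^j\Gamma(r_j)\le\BB\le2\max_{j:\,r_j\ge\mu_*}2^j\Gamma(r_j).
$$

The proof uses two lemmas. For $r\in[\mu_*,1]$, let $\cP(r)$ be the least constant such that
$$
\Var(g)\le\cP(r)\,\EE(g,g)\qquad\text{whenever } g\ge0,\ \mu(g>0)\le r.
$$
This is the reciprocal of the spectral profile of Goel, Montenegro and Tetali \cite{GMT}, and $\cP(r)\le\cP(1)=\cP$. The first lemma is a variant of the usual path argument. Short paths were used for local Poincar\'e inequalities by Diaconis and Saloff-Coste \cite{DSC2}, and flows for the spectral profile by Chleboun and Smith \cite{CS}.

\begin{lem}[{\bf Local Poincar\'e inequality}]\label{local}
For all $r\in[\mu_*,1]$ we have $\cP(r)\le\Gamma(r)$.
\end{lem}

\begin{proof}
Fix $\gamma$ and $w$. For any function $g$, the Cauchy--Schwarz inequality gives
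$$
\big(g(x)-g(Y_x)\big)_+^2\le\Big(\sum_{\e\in\gamma_x}(D_\e g)_-\Big)^2
\le|\gamma_x|_w\sum_{\e\in\gamma_x}\frac{(D_\e g)_-^2}{w(\e)} .
$$
Each edge occurs in $E$ with both orientations, so $\sum_{\e\in E}Q(\e)(D_\e g)_-^2=\EE(g,g)$. Hence, for every $S\subset V$,
\begin{equation}\label{path}
\sum_{x\in S}\mu(x)\,\ee\big(g(x)-g(Y_x)\big)_+^2
\le\max_{\e\in E}\frac{\mu(L_{w,\e}1_S)}{Q(\e)w(\e)}\cdot\EE(g,g).
\end{equation}

Now let $g\ge0$ and $S=\{g>0\}$, with $\mu(S)\le r$ and $a_\gamma(r)<\infty$. If $0\le t<g(x)$, the set $\{g>t\}$ contains $x$ and has mass at most $r$. Thus
$$
\mu(g\le t)\le a_\gamma(r)\,\pp\big(g(Y_x)\le t\big).
$$
Multiplying by $2(g(x)-t)$ and integrating over $t\in[0,g(x))$, we get
$$
\sum_y\mu(y)\big(g(x)-g(y)\big)_+^2\le a_\gamma(r)\,\ee\big(g(x)-g(Y_x)\big)_+^2 .
$$
Multiply by $\mu(x)$ and sum over $x\in S$. The left side becomes $\Var(g)$, and \eqref{path} finishes the proof.
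\end{proof}

The second lemma puts the scales together. Truncation is a classical tool for this, see \cite{BCLS}. The particular family below is chosen so that the constants are good enough for \eqref{main2}.

\begin{lem}[{\bf Entropy and truncations}]\label{trunc}
Let $\eps\in(0,1]$, $\theta=(1+\eps)/2$ and $\omega(r)=\eps^{-1}+\theta\log(1/r)$. Let $u\ge0$ with $T:=\max u>0$. For $0<s<T$ put
$$
m(s)=\mu(u>s),\qquad g_s=\int_s^T t^{-\theta}1_{\{u>t\}}\,dt .
$$
Then
\begin{gather}
\Ent(u)\le\frac12\int_0^T\omega(m(s))\,\Var(g_s)\,\eps s^{\eps-1}ds,\label{tr1}\\
\int_0^T\EE(g_s,g_s)\,\eps s^{\eps-1}ds\le4\,\EE(\sqrt u,\sqrt u).\label{tr2}
\end{gather}
Consequently
\begin{equation}\label{profile}
\cLS\le\sup_{\mu_*\le r\le1}\omega(r)\,\cP(r).
\end{equation}
\end{lem}

\begin{proof}
For $0<t\le T$ let $I(t)=\int_0^tm(s)\,ds$ and $z(t)=t/I(t)\ge1$. Let $p_t(s)=\eps s^{\eps-1}t^{-\eps}$, a probability density on $(0,t)$. When $t<v$, the covariance of $1_{\{u>t\}}$ and $1_{\{u>v\}}$ is $m(v)(1-m(t))$. Therefore
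$$
\Var(g_s)=2\iint_{s<t<v<T}(tv)^{-\theta}m(v)(1-m(t))\,dt\,dv .
$$
Since $\eps-\theta=\theta-1$, Fubini's theorem shows that the right side of \eqref{tr1} equals
\begin{equation}\label{J}
J=\int_0^Tv^{-\theta}m(v)\int_0^vt^{\theta-1}(1-m(t))\,\bar\omega(t)\,dt\,dv,
\end{equation}
where $\bar\omega(t)=\int_0^t\omega(m(s))\,p_t(s)\,ds$.

By Jensen's inequality, $\int_0^tp_t\log(m/p_t)\,ds\le\log I(t)$. A direct computation gives
$$
\int_0^tp_t\log p_t\,ds=\log\eps+\eps^{-1}-1-\log t\le\eps^{-1}-1-\log t .
$$
Hence $\int_0^tp_t\log(1/m)\,ds\ge\log z(t)-(\eps^{-1}-1)$. As $\theta\le1$, it follows that
$$
\bar\omega(t)\ge1+\theta\log z(t).
$$
On the other hand $z\ge1+\log z\ge1+\theta\log z$. So, except at the finitely many jumps of $m$,
\begin{align*}
\frac d{dt}\big(t^\theta\log z(t)\big)&=t^{\theta-1}\big(1+\theta\log z(t)-m(t)z(t)\big)\\
&\le t^{\theta-1}(1-m(t))\big(1+\theta\log z(t)\big)\\
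&\le t^{\theta-1}(1-m(t))\,\bar\omega(t).
\end{align*}
The function $z$ is continuous, and constant near $0$. Thus the inner integral in \eqref{J} is at least $v^\theta\log z(v)$, and
\begin{align*}
J&\ge\int_0^Tm(v)\log v\,dv-\int_0^TI'(v)\log I(v)\,dv\\
&=\mu(u\log u-u)-\big(\mu(u)\log\mu(u)-\mu(u)\big)=\Ent(u).
\end{align*}
This is \eqref{tr1}.

Next, let $a\le b$ be the values of $u$ at the two ends of an edge $\e$. Using $\min(t,v)^\eps\le(tv)^{\eps/2}$, we find
\begin{align*}
\int_0^T(D_\e g_s)^2\eps s^{\eps-1}ds&=\int_a^b\!\!\int_a^b(tv)^{-\theta}\min(t,v)^\eps\,dt\,dv\\
&\le\Big(\int_a^bt^{-1/2}dt\Big)^2=4(D_\e\sqrt u)^2 .
\end{align*}
Summing over the edges gives \eqref{tr2}.

Finally take $u=f^2$ with $f\not\equiv0$. Since $g_s\ge0$ and $\mu(g_s>0)=m(s)$, we have $\Var(g_s)\le\cP(m(s))\EE(g_s,g_s)$. Then \eqref{tr1} and \eqref{tr2} yield
$$
\Ent(f^2)\le2\sup_r\big(\omega(r)\cP(r)\big)\,\EE(|f|,|f|).
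$$
As $\EE(|f|,|f|)\le\EE(f,f)$, we obtain \eqref{profile}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemmas \ref{local} and \ref{trunc} give \eqref{main1}, and the case $\eps=1$ is $\cLS\le\BB$.

Recall the entropy inequality $\mu(L\varphi)\le\Ent(L)+\mu(L)\log\mu(e^\varphi)$, valid for $L\ge0$ and any $\varphi$. If $\mu(S)\le r$, the function $\varphi=\log(e/r)1_S$ has $\mu(e^\varphi)\le e+1$. Hence
\begin{equation}\label{DV}
\mu(L1_S)\log\frac er\le\Ent(L)+\mu(L)\log(e+1).
\end{equation}
Apply this to $L=L_{w,\e}$ for a global system, for which $a_\gamma(r)=1$. This proves the rest of \eqref{main2}.
\end{proof}

\section{Converse inequalities}

We now construct good paths from the knowledge of $\cLS$. Duality turns the search for paths into an inequality for the metrics $\rho_\ell$, and that inequality is proved by testing the local Poincar\'e inequality on suitable Lipschitz functions.

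\subsection{Paths and metrics}
Let $E^0$ be the set of non-oriented edges. For a length function $\ell$, put $\|\ell\|^2=\sum_{\e\in E^0}Q(\e)\ell(\e)^2$. If $g$ is $1$-Lipschitz for $\rho_\ell$, then $\EE(g,g)\le\|\ell\|^2$. The following lemma adapts Kahale's semidefinite duality \cite{Ka} to paths whose ends are not prescribed.

\begin{lem}\label{dual}
Let $\nu$ be a nonnegative measure on $V$ and let $A\ge0$. For each $x$, let $\KK_x$ be a nonempty compact convex set of probability measures on $V$. Suppose that, for every length function $\ell$,
$$
\sum_x\nu(x)\min_{k\in\KK_x}\sum_yk(y)\rho_\ell(x,y)^2\le A\|\ell\|^2 .
$$
Then there is a path system such that the law of each $Y_x$ lies in $\KK_x$ and
$$
\inf_w\max_{\e\in E}\frac{\nu(L_{w,\e})}{Q(\e)w(\e)}\le A .
$$
\end{lem}

\begin{proof}
Identify a path system with the family of the laws of the $\gamma_x$. The systems satisfying the constraints on the $Y_x$ form a compact convex set. To each of them attach the matrix
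$$
H_\gamma(\e,\e')=\frac1{\sqrt{Q(\e)Q(\e')}}\sum_x\nu(x)\,\pp(\gamma_x\text{ crosses both $\e$ and $\e'$}),
$$
indexed by $E^0$. It is positive semidefinite, has nonnegative entries, and is affine in $\gamma$. By the minimax theorem,
$$
\min_\gamma\|H_\gamma\|_{\rm op}=\max_Z\min_\gamma{\rm tr}(ZH_\gamma),
$$
where $Z$ runs over positive semidefinite matrices of trace $1$.

Given $Z$ and $\eta>0$, put $\ell(\e)=\sqrt{(Z(\e,\e)+\eta)/Q(\e)}$. Then $\|\ell\|^2=1+\eta|E^0|$. Since $Z(\e,\e')^2\le Z(\e,\e)Z(\e',\e')$,
$$
{\rm tr}(ZH_\gamma)\le\sum_x\nu(x)\,\ee|\gamma_x|_\ell^2 .
$$
Give $Y_x$ the minimizing law in $\KK_x$, and let $\gamma_x$ be a $\rho_\ell$-geodesic from $x$ to $Y_x$. The right side is then at most $A(1+\eta|E^0|)$. Letting $\eta\to0$, we conclude that $\|H_\gamma\|_{\rm op}\le A$ for some $\gamma$.

For $A'>A$, the vector $v=\sum_{n\ge0}(H_\gamma/A')^n\mathbf 1$ is positive and satisfies $H_\gamma v\le A'v$. With $w=v/\sqrt Q$, we obtain for either orientation of $\e$
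$$
\nu(L_{w,\e})\le\sqrt{Q(\e)}\,(H_\gamma v)(\e)\le A'Q(\e)w(\e).
$$
Since $A'>A$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Graphs with an excluded minor}
Recall that $G$ has a $K_h$ minor if the complete graph on $h$ vertices can be obtained from $G$ by deletions and edge contractions. Trees have no $K_3$ minor, planar graphs have no $K_5$ minor, and no graph has a $K_{|V|+1}$ minor.

\begin{thm}\label{minor}
Suppose that $G$ has no $K_h$ minor, $h\ge3$. Then, for any reversible rates on $G$ and all $r\in[\mu_*,1]$,
\begin{equation}\label{minor1}
\cP(r)\le\Gamma(r)\le C(\log h)^2\,\cP\big(\min\{2r,1/2\}\big).
\end{equation}
Furthermore
\begin{equation}\label{minor2}
\cLS\le\BB\le C(\log h)^2\,\cLS .
\end{equation}
\end{thm}

The assumption on $G$ enters through padded partitions, first constructed for such graphs by Klein, Plotkin and Rao \cite{KPR}. We use the optimal form, due to Conroy and Filtser \cite[Theorem 2]{CF}. Write $B(x,t)$ for the closed ball of $\rho_\ell$.

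\begin{lem}[Conroy--Filtser]\label{pad}
There are universal constants $C_0,\eta_0>0$ with the following property. If $G$ has no $K_h$ minor, then for every length function $\ell$ and every $\Delta>0$ there is a random partition $\Pi$ of $V$, with blocks of $\rho_\ell$-diameter at most $\Delta$, such that
$$
\pp\big(B(x,\eta\Delta)\subset\Pi(x)\big)\ge e^{-C_0\eta\log h}\qquad(x\in V,\ 0\le\eta\le\eta_0).
$$
Here $\Pi(x)$ is the block containing $x$.
\end{lem}

Set $\beta=\max\{1,1/\eta_0,2C_0\log h\}$. For $\eta=1/\beta$ the probability above is at least $1/2$.

The idea of combining flow duality with test functions built on padded partitions is due to Biswal, Lee and Rao \cite{BLR} and Kelner, Lee, Price and Teng \cite{KLPT}, who used it to bound eigenvalues; see also Rabinovich \cite{Ra}. In the next lemma the size of the blocks is adapted to the local growth of $\mu$, an idea related to the measured descent of \cite{KLMN}.

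\begin{lem}\label{radius}
Suppose that $G$ has no $K_h$ minor. Let $\ell$ be a length function, let $R\in[\mu_*,1/2]$, and put
$$
\delta(x)=\min\{t\ge0:\ \mu(B(x,t))>R\}.
$$
Then $\mu(\delta^2)\le384\,\beta^2\cP(R)\,\|\ell\|^2$.
\end{lem}

\begin{proof}
The function $\delta$ is $1$-Lipschitz, because $B(x,t)\subset B(y,t+\rho_\ell(x,y))$. For $j\in\zz$, let $\Pi_j$ be the partition of Lemma \ref{pad} with $\Delta=2^j$, and let
$$
\chi_j(t)=\big(\min\{t-2^j,\ 5\cdot2^j-t\}\big)_+ .
$$
For each block $U$ of $\Pi_j$ define
$$
g_{j,U}(x)=\min\big\{\rho_\ell(x,V\setminus U),\ \chi_j(\delta(x))\big\},
$$
with $\rho_\ell(x,\emptyset)=\infty$. This function is nonnegative and $1$-Lipschitz. It is positive at $x$ only if $x\in U$ and $2^j<\delta(x)<5\cdot2^j$.

If $g_{j,U}(x)>0$ for some $x$, then $U\subset B(x,2^j)$ and $2^j<\delta(x)$, so $\mu(U)\le R\le1/2$. By the Cauchy--Schwarz inequality and the definition of $\cP(R)$,
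$$
\mu(g_{j,U}^2)\le2\,\Var(g_{j,U})\le2\,\cP(R)\,\EE(g_{j,U},g_{j,U}).
$$
At most three of the functions $g_{j,U}$ are positive at a given vertex. Hence $\sum_{j,U}(D_\e g_{j,U})^2\le6\,\ell(\e)^2$ for every edge, and
\begin{equation}\label{sum}
\sum_{j,U}\mu(g_{j,U}^2)\le12\,\cP(R)\,\|\ell\|^2 .
\end{equation}

Now fix $x$ with $\delta(x)>0$, and choose $j$ with $2^{j+1}\le\delta(x)<2^{j+2}$. Then $\chi_j(\delta(x))\ge2^j$. With probability at least $1/2$ the block $U=\Pi_j(x)$ contains $B(x,2^j/\beta)$, and in that case $g_{j,U}(x)\ge2^j/\beta\ge\delta(x)/(4\beta)$. So the expectation of the left side of \eqref{sum} is at least $\mu(\delta^2)/(32\beta^2)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minor}]
The left inequalities in \eqref{minor1} and \eqref{minor2} were proved in Section 2. Put $R=\min\{2r,1/2\}$. For a length function $\ell$, let $\delta$ be as in Lemma \ref{radius}.

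Suppose first that $r\le1/4$, so that $R=2r$. Let $\KK_x$ be the set of probability measures $k\le\mu/R$. It contains $\mu$ conditioned on $B(x,\delta(x))$, and for this measure $\sum_yk(y)\rho_\ell(x,y)^2\le\delta(x)^2$. By Lemma \ref{radius}, we may apply Lemma \ref{dual} with $\nu=\mu$ and $A=384\beta^2\cP(R)$. The resulting system has $\pp(Y_x\in S)\le1/2$ whenever $\mu(S)\le r$, so $a_\gamma(r)\le2$. Therefore $\Gamma(r)\le768\beta^2\cP(R)$.

Suppose next that $r>1/4$, so that $R=1/2$. Any two of the balls $B(x,\delta(x))$ meet, since each has mass greater than $1/2$. Thus $\rho_\ell(x,y)\le\delta(x)+\delta(y)$, and
$$
\sum_{x,y}\mu(x)\mu(y)\rho_\ell(x,y)^2\le4\mu(\delta^2)\le1536\,\beta^2\cP(R)\|\ell\|^2 .
$$
Lemma \ref{dual} with $\nu=\mu$ and $\KK_x=\{\mu\}$ provides a global system, and $\Gamma(r)\le1536\beta^2\cP(R)$. This proves \eqref{minor1}.

For $g\not\equiv0$, Jensen's inequality gives
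\begin{equation}\label{jensen}
\mu(g^2)\log\frac1{\mu(g\ne0)}\le\Ent(g^2)\le2\cLS\,\EE(g,g).
\end{equation}
Hence $\cP(R)\log(1/R)\le2\cLS$, as in \cite[Lemma 4.2]{GMT}. Also $\cP(R)\le\cP\le\cLS$. Since $\log(e/r)\le\log(2e)+\log(1/R)$, we conclude that
$$
\Gamma(r)\log\frac er\le1536\,(3+\log2)\,\beta^2\cLS ,
$$
and \eqref{minor2} follows.
\end{proof}

\subsection{General graphs}
The loss $(\log h)^2$ disappears if one accepts a separate path system for each set. For $\emptyset\ne S\subsetneq V$ let
$$
\Gamma_0(S)=\inf_{\gamma,\,w}\max_{\e\in E}\frac{\mu(L_{w,\e}1_S)}{Q(\e)w(\e)},
$$
where $\gamma$ runs over the systems in which every $Y_x$ lies outside $S$ almost surely. Put
$$
\BB_0=\max_{0<\mu(S)\le1/2}\Gamma_0(S)\log\frac1{\mu(S)} .
$$

\begin{thm}\label{general}
On every finite connected graph, for any reversible rates and any $\eps\in(0,1]$,
$$
\BB_0\le2\cLS\le\min\Big\{5\BB_0,\ (1+\eps)\BB_0+\frac{2\cP}\eps\Big\}.
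$$
In particular $2\cLS/\BB_0\to1$ along any sequence of such processes with $\cP/\cLS\to0$.
\end{thm}

\begin{proof}
Let $\tau(S)$ be the least constant such that $\mu(g^2)\le\tau(S)\EE(g,g)$ for all $g$ vanishing outside $S$. We claim that $\Gamma_0(S)=\tau(S)$. Applying \eqref{path} to $|g|$ gives $\tau(S)\le\Gamma_0(S)$. Conversely, for any length function $\ell$, the $1$-Lipschitz function $\rho_\ell(\cdot,S^c)$ vanishes outside $S$, so
$$
\sum_{x\in S}\mu(x)\rho_\ell(x,S^c)^2\le\tau(S)\|\ell\|^2 .
$$
Lemma \ref{dual}, with $\nu=1_S\mu$ and $\KK_x$ the set of all probability measures on $S^c$, gives $\Gamma_0(S)\le\tau(S)$. The inequality $\BB_0\le2\cLS$ now follows from \eqref{jensen}.

Let $b$ be a median of a function $f$, and $g_\pm=(f-b)_\pm$. Both functions are supported on sets of mass at most $1/2$, and
$$
\Var(f)\le\mu(g_+^2)+\mu(g_-^2),\qquad\EE(g_+,g_+)+\EE(g_-,g_-)\le\EE(f,f).
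$$
Hence $\cP\le\max_{0<\mu(S)\le1/2}\tau(S)\le\BB_0/\log2$. This gives
$$
\cP(r)\log(1/r)\le\BB_0
$$
for $r>1/2$. For $r\le1/2$ the same inequality follows from $\Var(g)\le\mu(g^2)$ and the definition of $\tau$. By \eqref{profile}, $2\cLS\le2\cP/\eps+(1+\eps)\BB_0$. For $\eps=1$ the right side is at most $(2+2/\log2)\BB_0\le5\BB_0$.
\end{proof}

\begin{rmk}
The identity $\Gamma_0=\tau$ is a path form of the classical variational formula for the first Dirichlet eigenvalue. It shows that $\BB_0$ is the quantity studied by Hermon and Peres. In our notation, their result \cite[Theorem 1.2]{HP} is
$$
\BB_0\le2\cLS\le2\BB_0+2(1+\log49)\,\cP<17\BB_0 .
$$
What is new in Theorem \ref{general} is therefore the constants, including the optimal leading coefficient. Unlike $\BB$, the quantity $\BB_0$ may involve exponentially many path systems.
\end{rmk}

\section{Several examples}

Two observations will be used repeatedly. For the Laplacian, testing the log-Sobolev inequality on the indicator of a vertex gives
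\begin{equation}\label{point}
\cLS\ge\tfrac12\log(1/\mu_*).
\end{equation}
Next, for a global system $\gamma$ and a length function $w$, let $A=A(\gamma,w)$ be the maximum over $\e$ in \eqref{old}. By \eqref{DV},
\begin{equation}\label{test}
\mu(L_{w,\e}1_S)\log\frac1{\mu(S)}\le A\,Q(\e)w(\e)\qquad(\e\in E,\ S\ne\emptyset).
\end{equation}

\subsection{Comparison with the entropy bound}

\begin{example}[Complete graph and star]
Consider the Laplacian on the complete graph with $n\ge8$ vertices. The global system of shortest paths, with $w\equiv1$, gives $\Gamma(r)\le1$. Taking $\eps=\sqrt{2/\log n}$ in \eqref{main1}, we get
$$
\tfrac12\log n\le\cLS\le\tfrac12\log n+\sqrt{2\log n}.
$$
Thus Theorem \ref{main} finds the correct leading term, and the coefficient $(1+\eps)/2$ cannot be replaced by a number below $1/2$. The estimate in \cite{MWW} is asymptotic to $\log n$.

For the Laplacian on the star with $n$ leaves, the global system with $w\equiv1$ gives $\Gamma(r)\le3/2$. If $r<1/2$, a set of mass at most $r$ contains only leaves, and sending each leaf to the centre gives $\Gamma(r)\le1$. By \eqref{main1} and \eqref{point}, $\cLS=\frac12\log n+O(\sqrt{\log n})$. The estimate in \cite{MWW} is asymptotic to $\frac32\log n$.
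\end{example}

\begin{example}[A tree]
Take the full binary tree of depth $d$, with $\mu$ uniform. An edge between depths $j-1$ and $j$ is said to have level $j$, and receives the conductance $Q(\e)=b_j:=j^22^{-j}$. We show that
$$
\cLS\le\BB\le36,\qquad\BE\ge\frac{\log2}4\log d .
$$

There is only one global system. Let $T_\e$ be the subtree below an edge $\e$ of level $j$. Then $\mu(T_\e)\le2^{-j}$, and the leaves of $T_\e$ have mass at least $2^{-j-1}$.

Given $r\in(2^{-k},2^{1-k}]$ with $k\ge1$, take $w(\e)=(j\vee k)^{-2}$ at level $j$. Every path has length at most $4/k$. A path crossing $\e$ starts or ends in $T_\e$, according to the orientation of $\e$. So, if $\mu(S)\le r$,
$$
\sum_{x\in S}\mu(x)\pp(\e\in\gamma_x)\le\min\{r,2^{-j}\}\le2\cdot2^{-(j\vee k)} .
$$
Hence $\Gamma(r)\le(8/k)\max_jb_{j\vee k}/b_j\le18/k$. As $\log(e/r)\le2k$, we get $\BB\le36$.

Now let $w$ be arbitrary, and let $W$ be the least $\rho_w$-distance from a leaf to the root. A path starting at a leaf reaches the root with probability at least $1/2$. Thus, for $\e$ oriented towards the root, $L_{w,\e}\ge W/2$ on the leaves of $T_\e$. Then \eqref{test} with $S=T_\e$ gives $w(\e)\ge W\log2/(4Aj)$. Summing along a path which realizes $W$, we obtain $A\ge\frac{\log2}4\sum_{j\le d}1/j$.
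\end{example}

\begin{example}[A planar graph]
Let $D\ge9$ and $n\ge2$. Take vertices $v_0,\dots,v_D$, called hubs. For $1\le i\le D$ add a block of $n$ vertices, called beads, each joined to $v_{i-1}$ and $v_i$. This graph is planar. For its Laplacian, $Q\equiv1/(4nD)$, a bead has mass $1/(2nD)$, and a hub has mass $1/(4D)$ or $1/(2D)$. We show that
\begin{equation}\label{neck}
\BB\le C(D^2+\log n),\qquad\BE\ge\frac D8\log(2nD).
\end{equation}
For $D=\lceil\sqrt{\log n}\rceil$ and $n\to\infty$, it follows with \eqref{point} that $\cLS$ and $\BB$ are of order $\log|V|$, whereas $\BE\ge c(\log|V|)^{3/2}$.

For the first inequality take $w\equiv1$, and let $\gamma_x$ be a uniformly chosen geodesic from $x$ to $Y_x$. By symmetry, a given bead is an interior vertex of $\gamma_x$ with probability at most $1/n$. Every edge has exactly one bead as an end. We choose $Y_x$ according to the scale.

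(i) If $r<1/(4D)$, sets of mass at most $r$ contain no hub. Sending each bead to an adjacent hub gives $\Gamma(r)\le2$.

(ii) If $1/(4D)\le r\le1/8$, put $k=\lceil8rD\rceil\le\min\{D,12rD\}$. Let $Y_x$ be uniform on $k$ consecutive hubs, one of which is equal or adjacent to $x$. A set of mass at most $r$ contains at most $k/2$ hubs, so $a_\gamma(r)\le2$. The paths have length at most $2k$, and the vertices within distance $2k$ of a bead have mass at most $(4k+1)/(2D)$. Hence $\mu(L_{w,\e})\le2k(4k+2)/(2nD)$, and $\Gamma(r)\le48k^2\le Cr^2D^2$.

(iii) If $r>1/8$, let $Y_x$ have law $\mu$. Then $\mu(L_{w,\e})\le2D\cdot2/n$, so $\Gamma(r)\le16D^2$.

Since $r^2\log(e/r)\le1$, these three cases give the first inequality in \eqref{neck}.

For the second, fix a global system and a length function $w$. Choose a bead $x$ for which the sum $W$ of the lengths of its two edges is least, and let $i$ be the index of its block. Apply \eqref{test} with $S=\{x\}$ to the two edges leaving $x$, and add. This gives
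$$
\ee|\gamma_x|_w\le\frac{AW}{2\log(2nD)} .
$$
On the other hand, passing from one hub to the next costs at least $W$, and each block has mass $1/(2D)$. Therefore
$$
\ee|\gamma_x|_w\ge\frac W{2D}\sum_{j=1}^D\big(|i-j|-1\big)\ge\frac W{2D}\Big(\frac{D^2-1}4-D\Big)\ge\frac{WD}{16}.
$$
Comparing the two bounds completes the proof of \eqref{neck}.
\end{example}

\subsection{Optimality of the dependence on the minor}

\begin{example}[Expanders]
Consider the Laplacians on a sequence of $3$-regular graphs with $n\to\infty$ vertices and $\cP\le C$; see \cite{HLW} for their existence. By \eqref{profile}, $\cLS\le C\log n$.

Put $r=n^{-1/2}$, $k=\lfloor\frac12\log_3n\rfloor$ and $U(x)=\{y:\rho_1(x,y)<k\}$. For $n\ge9$ we have $x\in U(x)$ and $\mu(U(x))\le r\le1/2$. Let $\gamma$ and $w$ be as in \eqref{Gamma}, and write $\e^-$ for the initial vertex of $\e$. With probability at least $1/(2a_\gamma(r))$ we have $Y_x\notin U(x)$. On this event the first $k$ edges of $\gamma_x$ start in $U(x)$, so the Cauchy--Schwarz inequality gives
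$$
k^2\le|\gamma_x|_w\sum_{\e\in\gamma_x,\ \e^-\in U(x)}\frac1{w(\e)} .
$$
Note that $\e^-\in U(x)$ if and only if $x\in U(\e^-)$, and that $\sum_{\e\in E}Q(\e)=1$. Taking expectations and averaging over $x$, we obtain
$$
\frac{k^2}{2a_\gamma(r)}\le\sum_{\e\in E}\frac{\mu(L_{w,\e}1_{U(\e^-)})}{w(\e)}
\le\max_{\e\in E}\ \max_{\mu(S)\le r}\frac{\mu(L_{w,\e}1_S)}{Q(\e)w(\e)} .
$$
Thus $\Gamma(r)\ge k^2/2$ and $\BB\ge c(\log n)^3$. These graphs have no $K_h$ minor for $h=n+1$, and $\BB\ge c(\log h)^2\cLS$. So the factor in \eqref{minor2} has the right order.
\end{example}

\begin{thebibliography}{99}

\bibitem{AFST} V. L. Alev, D. Frishberg, M. Sarantis and P. Tetali, Faster mixing for triangulations via transport flows, arXiv:2605.02067.

\bibitem{BCLS} D. Bakry, T. Coulhon, M. Ledoux and L. Saloff-Coste, Sobolev inequalities in disguise, {\it Indiana Univ. Math. J.} {\bf 44} (1995).

\bibitem{BR} F. Barthe and C. Roberto, Sobolev inequalities for probability measures on the real line, {\it Studia Math.} {\bf 159} (2003).

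\bibitem{BLR} P. Biswal, J. R. Lee and S. Rao, Eigenvalue bounds, spectral partitioning, and metrical deformations via flows, {\it J. ACM} {\bf 57} (2010).

\bibitem{CS} P. Chleboun and A. Smith, Mixing of the square plaquette model on a critical length scale, arXiv:1807.00634.

\bibitem{CF} J. Conroy and A. Filtser, How to protect yourself from threatening skeletons: optimal padded decompositions for minor-free graphs, {\it Proc. 57th ACM STOC} (2025); arXiv:2504.00278.

\bibitem{DSC1} P. Diaconis and L. Saloff-Coste, Logarithmic Sobolev inequalities for finite Markov chains, {\it Ann. Appl. Probab.} {\bf 6} (1996).

\bibitem{DSC2} P. Diaconis and L. Saloff-Coste, Nash inequalities for finite Markov chains, {\it J. Theoret. Probab.} {\bf 9} (1996).

\bibitem{DS} P. Diaconis and D. Stroock, Geometric bounds for eigenvalues of Markov chains, {\it Ann. Appl. Probab.} {\bf 1} (1991).

\bibitem{GMT} S. Goel, R. Montenegro and P. Tetali, Mixing time bounds via the spectral profile, {\it Electron. J. Probab.} {\bf 11} (2006); arXiv:math/0505690.

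\bibitem{HP} J. Hermon and Y. Peres, A characterization of $L_2$ mixing and hypercontractivity via hitting times and maximal inequalities, {\it Probab. Theory Related Fields} {\bf 170} (2018); arXiv:1609.07557.

\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson, Expander graphs and their applications, {\it Bull. Amer. Math. Soc.} {\bf 43} (2006).

\bibitem{JS} M. Jerrum and A. Sinclair, Approximating the permanent, {\it SIAM J. Comput.} {\bf 18} (1989).

\bibitem{Ka} N. Kahale, A semidefinite bound for mixing rates of Markov chains, {\it Random Structures Algorithms} {\bf 11} (1997).

\bibitem{KLPT} J. A. Kelner, J. R. Lee, G. N. Price and S.-H. Teng, Metric uniformization and spectral bounds for graphs, {\it Geom. Funct. Anal.} {\bf 21} (2011); arXiv:1008.3594.

\bibitem{KPR} P. Klein, S. A. Plotkin and S. Rao, Excluded minors, network decomposition, and multicommodity flow, {\it Proc. 25th ACM STOC} (1993).

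\bibitem{KLMN} R. Krauthgamer, J. R. Lee, M. Mendel and A. Naor, Measured descent: a new embedding method for finite metrics, {\it Geom. Funct. Anal.} {\bf 15} (2005).

\bibitem{MWW} Y. Ma, R. Wang and L. Wu, Log-Sobolev, isoperimetry and transport inequalities on graphs, arXiv:1505.04552.

\bibitem{Ra} Y. Rabinovich, On average distortion of embedding metrics into the line, {\it Discrete Comput. Geom.} {\bf 39} (2008).

\bibitem{Ro} C. Roberto, A path method for the logarithmic Sobolev constant, {\it Combin. Probab. Comput.} {\bf 12} (2003).

\end{thebibliography}

\end{document}
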